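# A water-balance proof of the convergence bounds for networks of linear reservoirs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the bounds of Pande, Bastidas, Bhulai and McKee on the convergence of empirical risk to expected risk for linear reservoir models. Because outflow is nonnegative, the deviation of the risk is controlled by the total volume of outflow. When this volume is sorted by the time at which the water fell, it becomes a sum of independent bounded terms, and one application of Markov's inequality finishes the proof. The same argument covers one reservoir and any network. It gives the published exponents and needs only one term of the published sum over reservoirs. The original derivation requires the deviation to be large relative to mean precipitation, although the printed theorems omit this condition. We make the condition explicit and show that the theorems are false without a restriction of this kind. A supplementary argument locates the exact threshold.

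**Key words** | Chernoff bound, convergence bounds, empirical risk, linear reservoirs, water balance

## INTRODUCTION

This paper gives a simpler proof of the main result of Pande *et al.* (2012), which is their Theorem 2 together with its one-reservoir version, Theorem 1.

The result concerns the empirical risk $\xi_Z$, the mean absolute error of a model of $R$ linear reservoirs over $N$ time steps. For $\delta>0$ and $0<l<v<1$, write

$$P(\delta)=\Pr\big(|\xi_Z-E\xi_Z|>\delta\big),\qquad \gamma=\frac{\delta}{\eta R},\qquad C=\sqrt{\ln(2/l)}-\sqrt{\ln(2/v)},$$

where $\eta$ is the constant in Assumption B below. Our $v$ is their $u$, a letter that we keep for precipitation. The assertion is that, for $v-l$ sufficiently close to 1,

$$P(\delta)\le\sum_{r=1}^{R}\exp\left(-\frac{\gamma^2N}{2h_rC^2}\right), \tag{1}$$

where the $h_r>0$ are complexity measures determined by the recession coefficients and the network.

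The range of $\delta$ needs care. The last step in the proof of their Lemma 2 assumes, in our notation, that $\gamma\gg\mu$, where $\mu$ is the mean effective precipitation. Both theorems rest on that lemma, but neither repeats the condition. Read as a claim about every $\delta>0$, inequality (1) is false, as we show below. We prove it for every $\gamma>2\mu$, which includes the whole range addressed by the original derivation, and we quantify both "sufficiently close" and "$\gg$".

The difficulty is that a reservoir has memory, so its outflows $Q(t)$ are dependent. We avoid it by first using

$$|Q(t)-EQ(t)|\le Q(t)+EQ(t).$$

Only the total outflow then matters. The rain of each time step adds at most its own volume to this total, and different time steps contribute independently.

## BACKGROUND

Pande *et al.* (2012) reach (1) through four lemmas. They truncate the memory of a reservoir and estimate the range of the truncated outflow with the inequality of Hoeffding (1963). They then apply an inequality of Goldstein (1975), remove the truncation, and take a union bound over reservoirs. Goldstein's inequality requires independent summands, and the authors acknowledge that they neglect the dependence between outflows at this step. Their discussion sketches a Chebyshev bound that allows for dependence. Later hydrological work also uses moment bounds (Arkesteijn & Pande 2013; Pande *et al.* 2015), which do not give the exponential decay in (1).

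The closest rigorous method known to us is that of bounded martingale differences (Azuma 1967; McDiarmid 1989). Djellout *et al.* (2004) and Dedecker & Fan (2014) develop it for contracting Markov chains, of which a linear reservoir is an example. Gonon *et al.* (2020) prove related risk bounds for state-space models in machine learning. The martingale method requires a decomposition into conditional expectations and a bound on each increment. Our main proof needs neither.

Two of its ingredients are classical. Lemma 1 is the usual exponential moment estimate (Chernoff 1952; Hoeffding 1963; see Raghavan 1988 for weighted sums). Regrouping the partial sum of a linear process by its inputs is standard in time series analysis (e.g. Peligrad & Utev 1997). Our contribution is to observe that nonnegativity reduces (1) to these two steps, at the cost of a shift by $2\mu$ that the original derivation already incurs.

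The next three sections describe the model and state the bounds for one reservoir and for a network. The section on applications and extensions examines their limits. Appendix A contains the complete proof of the main result, and Appendix B proves a supplement on which the main result does not depend.

## THE HYDROLOGIC MODEL (ONE LINEAR RESERVOIR)

Storage $S$, effective precipitation $u$ and outflow $Q$ satisfy $dS/dt=u-Q$. As in Pande *et al.* (2012), the time step and the maximum precipitation are both normalized to 1.

**Assumption A:** (1) $Q=kS$ for a recession coefficient $k\in(0,1)$.

**Assumption A:** (2) The reservoir never overflows.

**Assumption A:** (3) Precipitation is constant within each time step. Its values $u(s)$ are independent, with $0\le u(s)\le1$ and $Eu(s)\le\mu$.

The original setting is the identically distributed case, with $\mu=Eu(s)$. Nonnegativity is used there too, in the proofs of Lemmas 1 and 2. Solving the balance equation gives

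$$Q(t)=\sum_{s}w(t-s)\,u(s),\qquad w(j)=\begin{cases}(1-e^{-k})e^{-kj},&j\ge0,\\0,&j<0.\end{cases} \tag{2}$$

The sum runs over the integers. A reservoir that starts empty is covered by setting all earlier precipitation to zero.

The proof uses only two properties of the unit hydrograph $w$: it is nonnegative and it sums to 1. Its probabilistic ingredient is the following.

**Lemma 1:** (**Exponential moment of a sum of independent contributions**): Let $X=\sum_sX_s$ be a finite or countable sum of independent random variables with values in $[0,1]$. Then for $\lambda>0$,

$$Ee^{\lambda X}\le\exp\big((e^\lambda-1)EX\big).$$

The proof is in Appendix A.

## CONVERGENCE BOUND FOR ONE RESERVOIR

Let $y(t)$ be the observed outflow, and put

$$\ell(t)=|y(t)-Q(t)|,\qquad \xi_Z=\frac1N\sum_{t=1}^N\ell(t).$$

We keep the original hypothesis on the residuals and assume nothing else about $y$.

**Assumption B:** There is an $\eta>0$ such that $|\ell(t)-E\ell(t)|\le\eta\,|Q(t)-EQ(t)|$ almost surely, for every $t$.

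**Theorem 1:** (**Convergence of $\xi_Z$ for one reservoir**): Suppose that Assumptions A and B hold. Put $h=(1-e^{-k})/(1+e^{-k})$, $H=hC^2$ and $\gamma=\delta/\eta$. Suppose that either

- **(i)** $\gamma>2\mu$ and $H\ge(1-2\mu/\gamma)^{-2}$, or
- **(ii)** $\gamma\ge2(1+e^{1/H})\mu$.

Then for every $N\ge1$,

$$P(\delta)\le\exp\left(-\frac{[\delta/\eta]^2N}{2h\big[\sqrt{\ln(2/l)}-\sqrt{\ln(2/v)}\big]^2}\right).$$

The proof is in Appendix A.

Condition (i) quantifies "$v-l$ sufficiently close to 1". If $v-l\ge1-\theta$ with $0<\theta\le1/2$, then $l\le\theta$ and $v\ge1/2$, so

$$C\ge\sqrt{\ln(2/\theta)}-\sqrt{\ln4}\longrightarrow\infty\qquad(\theta\to0).$$

Thus (i) is eventually met for each $\gamma>2\mu$. For example, the single requirement $H\ge4$ serves for all $\gamma\ge4\mu$, all $N$ and all admissible precipitation laws.

Condition (ii) quantifies "$\gamma\gg\mu$". It shows that the bound holds for any pair $l<v$ once $\gamma/\mu$ is large enough.

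## FROM ONE RESERVOIR TO A NETWORK OF RESERVOIRS

Let $R$ reservoirs drain through a tree to one outlet, and let reservoir $r$ receive precipitation $u_r(s)\in[0,1]$ with mean at most $\mu$. Independence in Assumption A now refers to the vectors $U(s)=(u_1(s),\dots,u_R(s))$. Their coordinates may be dependent, so all reservoirs may receive the same rain.

Water entering reservoir $r$ is routed by (2) through each reservoir on its path to the outlet. Hence

$$Q(t)=\sum_{r=1}^R\sum_s w_r(t-s)\,u_r(s),\qquad w_r\ge0,\qquad\sum_jw_r(j)=1, \tag{3}$$

where $w_r$ is the convolution of the unit hydrographs along that path. The last two properties hold because convolution preserves them. The empirical risk and Assumption B now refer to this $Q$.

Suppose that the path from $r$ contains $i$ reservoirs, with smallest recession coefficient $\kappa$. The complexity measure of Pande *et al.* (2012) is

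$$h_r=\frac{(1-e^{-\kappa})^{2i}}{1-e^{-2i\kappa}}\Big(1-(\varepsilon/R)^{2i}\Big),$$

where $\varepsilon\in[0,1)$ is their truncation tolerance.

**Theorem 2:** (**Convergence of $\xi_Z$ for a network**): Suppose that Assumptions A and B hold. Put $H=C^2\max_rh_r$ and $\gamma=\delta/(\eta R)$. If (i) or (ii) holds, then for every $N\ge1$,

$$P(\delta)\le\exp\left(-\frac{\gamma^2N}{2H}\right)\le\sum_{r=1}^R\exp\left(-\frac{[\delta/\eta]^2N}{2R^2h_r\big[\sqrt{\ln(2/l)}-\sqrt{\ln(2/v)}\big]^2}\right).$$

The proof is in Appendix A. The right-hand side is the published bound (1), and the middle expression is its largest term.

## APPLICATIONS AND EXTENSIONS

In this section the $U(s)$, $s\in\mathbb Z$, are identically distributed.

### Examples

Both examples have $R=1$ and $y\equiv0$. Then $\ell=Q$, and Assumption B holds with $\eta=1$. The choice $y=2Q$ gives the same residuals.

The first example shows that **some restriction on $\delta$ is necessary**. Take $e^{-k}=2/5$, so that $k\approx0.92$. Let $u(s)$ equal $0$ or $2\mu$ with equal probability, where $\mu\in(0,1/2)$ is as small as we please. The current input contributes $\pm3\mu/5$ to $Q(t)-\mu$. All earlier inputs together contribute at most $2\mu/5$ in absolute value. Therefore

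$$|Q(t)-\mu|\ge\mu/5. \tag{4}$$

For $N=1$ and $\delta<\mu/5$ this gives $P(\delta)=1$, whereas the right-hand side of (1) is less than 1 for every $l<v$. Appendix B gives observations for which the same happens at every $N$.

The second example shows that **the required closeness of $v-l$ to 1 must depend on $k$**. Let $u(s)$ equal 1 with probability $\mu$ and 0 otherwise, and fix $0<\gamma<1-\mu$. With probability $\mu^N$ we have $u(1)=\dots=u(N)=1$. On this event $Q(t)\ge1-e^{-kt}$ for $1\le t\le N$, so $\xi_Z-\mu>\gamma$ when $N$ is large. If (1) holds for all $N$, it follows that

$$hC^2\ge\frac{\gamma^2}{2\ln(1/\mu)}.$$

Since $h\to0$ as $k\to0$, no single pair $(l,v)$ serves all reservoirs. This is why conditions (i) and (ii) involve the product $H=hC^2$.

### How small can the deviation be?

The exact threshold is set by the mean absolute deviation of the outflow,

$$M=E|Q(t)-EQ(t)|\le2R\mu.$$

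**Proposition 1:** (**Range of validity of the bound**): Suppose that Assumption A holds, with $H$ and $\gamma$ as in Theorem 1 or 2.

- **(a)** If Assumption B holds and $\delta>\eta M$, then $P(\delta)\le\exp\big(-N(\gamma-M/R)^2/2\big)$. Hence (1) holds for every $N$ once $H\ge(1-\eta M/\delta)^{-2}$.
- **(b)** If $\delta<\eta M$, there are observations satisfying Assumption B such that, for each pair $l<v$, inequality (1) fails for all large $N$.
- **(c)** If $y$ is a nonrandom sequence and $R\ge2$, then (1) holds for every $\delta>0$ and every $N$ once $C^2\min_rh_r\ge\eta^{-2}$.

The proof is in Appendix B. Parts (a) and (c) go beyond the range of the original derivation. They use the standard martingale method, for which we claim no simplification.

One could also read (1) as allowing $l$ and $v$ to depend on $N$. For $R\ge2$ it then holds for all $\delta$, but trivially. If every $h_rC^2\ge N$, its right-hand side is at least $2e^{-1/2}>1$ for $\gamma<1$, while $P(\delta)=0$ for $\gamma\ge1$ by (5) below. For $R=1$ the first example rules out this reading too.

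### What does the complexity measure control?

For one reservoir whose input has variance $\sigma^2$, Equation (2) gives $\operatorname{Var}Q(t)=\sigma^2\sum_jw(j)^2=\sigma^2h$. Thus $M\le\sigma\sqrt h$, and Proposition 1(a) yields

$$P(\delta)\le\exp\left(-\frac N2\Big(\frac\delta\eta-\sigma\sqrt h\Big)^2\right)\qquad\text{for }\delta>\eta\sigma\sqrt h .$$

This bound contains neither $l$ nor $v$, and it improves as the reservoir becomes slower. It supports the original interpretation of $h$ as a measure of complexity.

## DISCUSSION AND CONCLUSIONS

The convergence bounds of Pande *et al.* (2012) follow from nonnegativity of flow, conservation of mass and independence of precipitation. The proof uses no truncation of memory, range estimate, martingale or union bound, and it quotes no concentration theorem. It also removes the assumption of independent outflows made in the original derivation.

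The printed statements cannot be proved for all $\delta$, because they are false for small $\delta$. Theorems 1 and 2 cover the range for which they were derived. Proposition 1 shows that, under Assumptions A and B, the bound holds uniformly in $N$ above $\delta=\eta M$ and can fail below it. We have not treated the boundary value itself, or autocorrelated precipitation.

## APPENDIX A: PROOFS

**Proof of Lemma 1:** Convexity gives $e^{\lambda x}\le1+(e^\lambda-1)x$ on $[0,1]$. Hence

$$Ee^{\lambda X_s}\le1+(e^\lambda-1)EX_s\le\exp\big((e^\lambda-1)EX_s\big).$$

Multiply over $s$, using independence and, for an infinite sum, monotone convergence. □

**Proof of Theorems 1 and 2:** We show that $P(\delta)\le\exp(-\gamma^2N/(2H))$ for any number $H>0$ satisfying (i) or (ii). Theorem 1 is then the case $R=1$.

*Step 1: Pass to the total outflow.* By (3), $0\le Q(t)\le R$ and $EQ(t)\le R\mu$. Assumption B gives

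$$|\xi_Z-E\xi_Z|\le\frac\eta N\sum_{t=1}^N|Q(t)-EQ(t)|\le\eta R. \tag{5}$$

So $P(\delta)=0$ if $\gamma\ge1$, and we may assume $\gamma<1$. Since $|Q(t)-EQ(t)|\le Q(t)+R\mu$, the event $|\xi_Z-E\xi_Z|>\delta$ implies

$$X:=\frac1R\sum_{t=1}^NQ(t)>N(\gamma-\mu).$$

*Step 2: Sort the outflow by the time at which it fell.* By (3),

$$X=\sum_{s\le N}X_s,\qquad X_s=\frac1R\sum_{r=1}^Rc_{rs}\,u_r(s),\qquad c_{rs}=\sum_{t=1}^Nw_r(t-s)\in[0,1].$$

Each $X_s$ lies in $[0,1]$ and depends only on $U(s)$, so the $X_s$ are independent. Also $EX\le N\mu$. Markov's inequality and Lemma 1 give, for every $\lambda>0$,

$$P(\delta)\le e^{-\lambda N(\gamma-\mu)}Ee^{\lambda X}\le e^{-NI},\qquad I=\lambda(\gamma-\mu)-\mu(e^\lambda-1).$$

*Step 3: Choose $\lambda$.* Under (i), take $\lambda=\gamma-2\mu\in(0,1)$. Then $e^\lambda-1\le\lambda+\lambda^2$ and $\mu<1/2$, so

$$I\ge(1-\mu)(\gamma-2\mu)^2\ge\frac{(\gamma-2\mu)^2}{2}\ge\frac{\gamma^2}{2H}.$$

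Under (ii), take $\lambda=1/H$. Since $e^\lambda-1\le\lambda e^\lambda$,

$$I\ge\lambda\big(\gamma-(1+e^\lambda)\mu\big)\ge\frac{\gamma}{2H}\ge\frac{\gamma^2}{2H}.\qquad\square$$

## APPENDIX B: THE RANGE OF VALIDITY

**Proof of Proposition 1:** We first carry out the bounded differences argument of Azuma (1967) and McDiarmid (1989). For constants $z_1,\dots,z_N$, let $F=\sum_{t=1}^N|Q(t)-z_t|$. Changing $U(s)$ alone changes $F$ by at most $b_s=\sum_rc_{rs}$. Since $b_s\le R$ and $\sum_sb_s=NR$, we have $\sum_sb_s^2\le NR^2$.

Let $\mathcal G_s$ be the $\sigma$-field generated by $U(s),\dots,U(N)$, with $\mathcal G_{N+1}$ trivial. Put $D_s=E[F\mid\mathcal G_s]-E[F\mid\mathcal G_{s+1}]$. Then $E[D_s\mid\mathcal G_{s+1}]=0$, and independence of the inputs gives $|D_s|\le b_s$. By convexity, for real $\lambda$,

$$E[e^{\lambda D_s}\mid\mathcal G_{s+1}]\le\cosh(\lambda b_s)\le e^{\lambda^2b_s^2/2}.$$

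The variable $F$ is bounded, and $E[F\mid\mathcal G_s]\to F$ almost surely as $s\to-\infty$. Iterating the last inequality and passing to the limit therefore gives $Ee^{\lambda(F-EF)}\le e^{\lambda^2NR^2/2}$. Markov's inequality with $\lambda=\pm x/R$ yields, for either sign and $x>0$,

$$\Pr\big(\pm(F-EF)>NRx\big)\le e^{-Nx^2/2}. \tag{6}$$

(a) Take $z_t=EQ(t)$, so that $EF=NM$. By (5), $P(\delta)\le\Pr(F>NR\gamma)$. Apply (6) with $x=\gamma-M/R$. The condition on $H$ says exactly that $x^2\ge\gamma^2/H$.

(b) Let $\zeta$ be a fair random sign, independent of the precipitation, and set

$$y(t)=Q(t)+\eta\big(R+\zeta\,|Q(t)-EQ(t)|\big).$$

The term added to $Q(t)$ is nonnegative, so it equals $\ell(t)$. Its mean is $\eta R$, so Assumption B holds with equality. Moreover,

$$|\xi_Z-E\xi_Z|=\eta A,\qquad A=\frac1N\sum_{t=1}^N|Q(t)-EQ(t)|\in[0,R].$$

It follows that $M=EA\le\delta/\eta+R\,P(\delta)$. Thus $P(\delta)\ge(M-\delta/\eta)/R>0$ for every $N$, while the right-hand side of (1) tends to zero. For the reservoir and precipitation in (4), these observations give $P(\delta)=1$ for every $N$ and every $\delta<\eta\mu/5$.

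(c) Take $z_t=y(t)$, so that $F=N\xi_Z$. Applying (6) with $x=\delta/R=\eta\gamma$ gives $P(\delta)\le2e^{-N\eta^2\gamma^2/2}$. Each of the $R\ge2$ terms in (1) is at least $e^{-N\eta^2\gamma^2/2}$. □
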